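# A ZEROTH-ORDER CUTTING-PLANE METHOD FOR BLACK-BOX CONVEX CONSTRAINTS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a smooth nonconvex function of $n$ variables under convex constraints, using function values only. Known $\mathcal O(\epsilon^{-2})$ guarantees for this problem rely on constraint qualifications. We show that feasibility alone suffices. A cutting-plane method applied to a logarithmic penalty finds an $\epsilon$-stationary point, including complementary slackness, with $\mathcal O(\epsilon^{-2})$ iterations, $\mathcal O(n\epsilon^{-2})$ objective values and $\mathcal O(n^2\epsilon^{-2})$ constraint values. This holds even when every admissible multiplier is exponentially large in $1/\epsilon$. The method is deterministic for smooth constraints, and neither exponent in $n^2\epsilon^{-2}$ can be reduced. It also handles nonsmooth constraints, for which we prove a nearly matching lower bound $\Omega(n^2\epsilon^{-2}/\ln^2(n/\epsilon))$ against all randomized algorithms.

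***Index Terms***— Nonconvex Constrained Optimization, Zeroth-Order Optimization, Cutting Planes, Query Complexity

## 1. INTRODUCTION

Zeroth-order (ZO) methods access a problem only through function values. In ZO constrained optimization (ZOCO), the constraints are black boxes as well:

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h_i(x)\le 0,\quad i=1,\dots,m. \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is a known compact convex set, $f$ is smooth and possibly nonconvex, and each component of $h=(h_1,\dots,h_m)$ is convex.

Existing rates require regular constraints. ZO-iALM [2] uses $\tilde{\mathcal O}(n\epsilon^{-2.5})$ queries for affine constraints under a regularity condition. With gradients, SPLM [3] attains $\mathcal O(\epsilon^{-2})$ under Slater's condition and uniform linear independence of the active gradients (LICQ). LCPG [4] attains this rate under the Mangasarian–Fromovitz condition (MFCQ). The closest work is ZO-SPLM, by Dong, Zhao, Pu, Zhou and Yin [1]. Under Slater's condition and uniform LICQ, their Theorem 1 states $\epsilon$-stationarity in expectation after $\mathcal O(\epsilon^{-2})$ iterations, with mini-batches of order $n^2$.¹ Without a qualification, approximate Karush–Kuhn–Tucker (KKT) points still exist [5], and rates are known for the weaker Fritz John conditions [6]. Table 1 compares the KKT guarantees.

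Among lower bounds, $\epsilon^{-2}$ is known for nonconvex stationarity [7, 8], and bounds of order $n^2$, up to logarithms, are known for convex minimization from exact values [9, 10, 11]. These results do not give the product of the two factors.

**Table 1**: Guarantees for a nonconvex objective with convex constraints

| Result | Constraints | Qualification | Complexity |
|---|---|---|---|
| ZO-iALM [2] | Affine | Regularity condition | $\tilde{\mathcal O}(n\epsilon^{-2.5})$ values |
| SPLM [3] | Smooth | Slater, LICQ | $\mathcal O(\epsilon^{-2})$ gradients |
| LCPG [4] | Smooth | MFCQ | $\mathcal O(\epsilon^{-2})$ gradients |
| ZO-SPLM [1] | Smooth | Slater, LICQ | $\mathcal O(n^2\epsilon^{-2})$ values |
| **Theorem 1** | Smooth or nonsmooth | **None** | $\mathcal O(n^2\epsilon^{-2})$ values |
| **Theorem 2** | Nonsmooth | None | $\tilde\Omega(n^2\epsilon^{-2})$ values |

A qualification is hard to verify for a black box, so we ask whether the rate $\epsilon^{-2}$ needs one. We make two contributions. 1) We attain the query bound stated in [1] with neither Slater's condition nor LICQ. The guarantee is deterministic, its leading constant does not depend on the constraints, and a randomized version removes their smoothness too. 2) We prove that the bound is optimal up to logarithms for general convex constraints, and optimal in each exponent for smooth ones.

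¹ The proof in [1] uses a variance bound, numbered (5) there, that vanishes with the smoothing radius. That bound fails for a linear function $\langle a,x\rangle$, whose spherical estimator with batch size $k$ has mean squared error $(n-1)\|a\|^2/k$. We use no result of [1].

## 2. THE ZO-LPCM ALGORITHM

A query returns the exact value $f(x)$ or $h(x)$. Let $V(x):=\|h(x)_+\|$ be the constraint violation. With the constants $L,\Delta,D,\Gamma$ of Section 3.1, set

$$\mu=\frac{\epsilon}{12},\quad \rho=\frac{\epsilon}{40L},\quad \delta=L\rho^2,\quad \sigma=\sqrt{\delta/\mu}\le\frac1{10},\quad s_0=\frac\epsilon2e^{-\Delta/\mu}.$$

The method decreases a logarithmic penalty over a convex set:

$$\Phi(x,s):=f(x)+\mu\ln s,\qquad E:=\{(x,s):x\in\mathcal X,\ s\ge\max\{s_0,V(x)\}\}. \tag{2}$$

The logarithm is reminiscent of Karmarkar's potential [12]. It assigns a multiplier of size $\mu/s$ to a violation $s$, so their product stays small however large the multiplier becomes.

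**Cuts.** A *cut* at $x\in\mathcal X$ with accuracy $\eta\in(0,1]$ consists of $w\in\mathbb R^m_+$ with $\|w\|\le1$ and an affine function $A$ with $\|\nabla A\|\le2\Gamma$. We require that, for some affine $\tilde A$,

$$A(x)=V(x)-\eta,\quad A\le\tilde A\text{ on }\mathcal X,\quad \tilde A\le\langle w,h\rangle\text{ on }\mathbb R^n,\quad\|\nabla A-\nabla\tilde A\|\le\eta. \tag{3}$$

In particular, $A\le V$ on $\mathcal X$. Finite differences give a cut of any accuracy from $n+2$ queries (Appendix A).

**Convex subroutine.** Let $F=\varphi+\lambda(V-a)_+$, where $\varphi$ is a known convex function, $\lambda>0$ and $a\ge0$. Put $K=\operatorname{Lip}_{\mathcal X}(\varphi)+2\lambda\Gamma$. The classical center-of-gravity method [13], written $\mathrm{CG}(\varphi,\lambda,a,\omega)$, uses $\mathcal O(n\ln(2+KD/\omega))$ cuts $(w_j,A_j)$. It returns $\tilde x\in\mathcal X$ and a model $M\le F$ on $\mathcal X$ with

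$$M=\varphi+\lambda\big(\max_jA_j-a\big)_+,\qquad F(\tilde x)\le\min_{\mathcal X}M+\omega. \tag{4}$$

Appendix A gives the details.

**Main loop.** At $z^t=(x^t,s_t)$, forward differences with step $\rho/\sqrt n$ give $g^t$ with $\|g^t-\nabla f(x^t)\|\le L\rho/2$. For $z=(x,s)$, define

$$\ell_t(z)=\langle g^t,x-x^t\rangle+\mu\frac{s-s_t}{s_t},\qquad \|z-z^t\|_t=\max\Big\{\frac{\|x-x^t\|}{\rho},\frac{|s-s_t|}{\sigma s_t}\Big\}.$$

The method maintains a convex set $P\supseteq E$ and searches in

$$S_t(P):=\{z\in P:\|z-z^t\|_t\le2,\ \ell_t(z)\le-4\delta\}.$$

It continues as long as

$$\text{some } z^*\in P\text{ has }\|z^*-z^t\|_t\le1\text{ and }\ell_t(z^*)\le-5\delta. \tag{5}$$

This test needs no queries.

**Algorithm 1** Zeroth-Order Log-Penalty Cutting-Plane Method (ZO-LPCM)

**Input:** $\epsilon,L,\Delta,\Gamma$ and $\tau>0$. For smooth constraints, take $\tau=\epsilon s_0/(2\Gamma)$.

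1. Let $x^0$ be the point returned by $\mathrm{CG}(0,1,0,s_0)$. Set $t=0$ and $P=\mathcal X\times[s_0,\infty)$, and compute $g^0$.
2. While (5) holds, query $h$ at the $x$-component of the centroid $(x,s)$ of $S_t(P)$.
   - *Primal update.* If $V(x)\le s$, set $z^{t+1}=(x,s)$, increase $t$, and compute $g^t$.
   - *Cut update.* Otherwise, take a cut at $x$ with $\eta=\min\{1,(V(x)-s)/2\}$, and intersect $P$ with $\{(x',s'):A(x')\le s'\}$.
3. Set $\varphi(x)=\langle g^t,x-x^t\rangle+L\|x-x^t\|^2$, $\lambda=3\mu/s_t$ and $\tau_0=\min\{\tau,\delta\}$. Run $\mathrm{CG}(\varphi,\lambda,s_t,\omega)$ with $\omega=\min\{\tau_0/2,\,L\tau_0^2/(4K^2)\}$.
4. Return $\bar x=\arg\min_{\mathcal X}M$ and $y=\sum_j\alpha_jw_j$, where $\alpha_j$ is the multiplier of $A_j$ in this minimization.

Hinder [14] applied cutting planes to unconstrained nonconvex problems. Keeping cuts between steps is standard in bundle methods, and recovering multipliers from cuts follows the idea of accuracy certificates [15].

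## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions and $\epsilon$-Stationarity

**Assumption 1.** *The gradient of $f$ is $L_f$-Lipschitz, each $h_i:\mathbb R^n\to\mathbb R$ is convex, and (1) is feasible.*

No feasible point needs to be known. The next assumption is optional.

**Assumption 2.** *Each $h_i$ has an $L_{h_i}$-Lipschitz gradient. We write $L_h=(\sum_iL_{h_i}^2)^{1/2}$.*

For convex $\psi$, let $\partial_\tau\psi(x)$ be the set of $\zeta$ such that $\psi(u)\ge\psi(x)+\langle\zeta,u-x\rangle-\tau$ for all $u\in\mathbb R^n$. Let $N_{\mathcal X}$ denote the normal cone.

**Definition 1.** *A point $x\in\mathcal X$ is $(\epsilon,\tau)$-stationary if some $y\in\mathbb R^m_+$ and $\zeta\in\partial_\tau\langle y,h\rangle(x)$ satisfy*

$$\operatorname{dist}\big(0,\nabla f(x)+\zeta+N_{\mathcal X}(x)\big)\le\epsilon,\qquad V(x)\le\epsilon,\qquad|\langle y,h(x)\rangle|\le\epsilon.$$

*It is $\epsilon$-stationary if this holds with $\tau=0$.*

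**Remark 1.** For smooth constraints and $\tau=0$, we have $\zeta=\sum_iy_i\nabla h_i(x)$. These are then the three conditions of [1, Definition 1], without expectations.

Fix $\epsilon\in(0,1]$, $L\ge\max\{L_f,\epsilon\}$ and $\Delta\ge\max_{\mathcal X}f-\min_{\mathcal X}f$. Let $D>0$ be the diameter of $\mathcal X$. Let $\Gamma\ge2$ bound $1/\epsilon$, $L$, $D$, $\max_{\mathcal X}\|\nabla f\|$, and the Lipschitz constant of $h$ within distance one of $\mathcal X$. We also require $\Gamma\ge L_h$ when Assumption 2 is used, and $\Gamma\ge1/\tau$ otherwise. With $\Theta:=\Gamma/s_0$,

$$\ln\Theta=\ln(2\Gamma/\epsilon)+12\Delta/\epsilon=\mathcal O(L\Delta\epsilon^{-2}+\ln\Gamma). \tag{6}$$

From here on, all hidden constants are absolute.

### 3.2. Main Convergence Result

The set $E$ can be exponentially thin near level $s_0$. Restarting a cutting-plane method at every iteration would therefore give a bound with an extra factor $\ln\Theta$, which is of order $1/\epsilon$. The next lemma shows that keeping the cuts makes this cost additive.

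Volumes are taken in the affine hull of $\mathcal X$ or of $\mathcal X\times\mathbb R$. We use Grünbaum's theorem [16] in this form: if $S$ is bounded and convex with positive volume, a convex subset that omits its centroid has volume at most $(1-1/e)\operatorname{vol}S$.

**Lemma 1** (Potential Descent and Cut Count). *Suppose Assumption 1 holds and all cuts satisfy (3). Then every iterate satisfies $z^t\in E$, $t\le\Delta/\delta$ and $s_t\le\epsilon/2$. Step 2 makes $\mathcal O(n(\Delta/\delta+\ln\Theta))$ cuts in total.*

*Proof.* Put $N=\dim\mathcal X+1$.

1. **Potential Descent:** Feasibility and (4) give $V(x^0)\le s_0$, so $z^0\in E$. Later iterates lie in $E$ by the acceptance rule, and cuts preserve $E\subseteq P$. Smoothness of $f$ and concavity of the logarithm give
$$\Phi(z^{t+1})-\Phi(z^t)\le\ell_t(z^{t+1})+\tfrac{L\rho}{2}(2\rho)+\tfrac L2(2\rho)^2\le-\delta.$$
Summing yields $t\delta+\mu\ln(s_t/s_0)\le\Delta$. Both terms are nonnegative, so $t\le\Delta/\delta$ and $s_t\le\epsilon/2$.

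2. **Volume Lower Bound:** Since $V\le\Gamma D\le\Gamma^2$ on $\mathcal X$, the cylinder $Z=\mathcal X\times[\Gamma^2,2\Gamma^2]$ lies in $E$. Every $z\in Z$ has $\|z-z^t\|_t\le R$ and $\ell_t(z)\le R\delta$, where
$$R=\max\Big\{\frac D\rho,\ \frac{2\Gamma^2}{\sigma s_0},\ \frac{2\Gamma D+2\mu\Gamma^2/s_0}{\delta}\Big\}\le\Theta^{\mathcal O(1)}.$$
Whenever (5) holds, convexity gives $z^*+(Z-z^*)/(R+5)\subseteq S_t(P)$. Hence $\operatorname{vol}S_t(P)\ge(R+5)^{-N}\operatorname{vol}Z>0$.

3. **Volume Growth at a Primal Update:** Let $z=(x,s)\in S_{t+1}(P)$. Then $\|z-z^t\|_t\le2+2(1+2\sigma)\le5$. Since $\|g^t-g^{t+1}\|\le3L\rho$,
$$\begin{aligned}\ell_t(z)&=\ell_t(z^{t+1})+\ell_{t+1}(z)+\langle g^t-g^{t+1},x-x^{t+1}\rangle+\mu\,\frac{s_{t+1}-s_t}{s_t}\,\frac{s-s_{t+1}}{s_{t+1}}\\&\le-4\delta-4\delta+6\delta+4\delta=2\delta.\end{aligned}$$
Take $z^*$ from the test (5) that preceded this update. The point $(6z^*+z)/7$ lies in $P$, is within $\|\cdot\|_t$-distance $11/7$ of $z^t$, and has $\ell_t\le-4\delta$. It therefore lies in $S_t(P)$. Thus $\operatorname{vol}S_{t+1}(P)\le7^N\operatorname{vol}S_t(P)$.

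4. **Cut Count:** A cut update removes the centroid because $A(x)>s$. It therefore multiplies the volume by at most $1-1/e$. Initially, $\operatorname{vol}S_0(P)\le4\sigma s_0\operatorname{vol}\mathcal X\le\operatorname{vol}Z$. If (5) still holds after $J$ cuts and $t$ primal updates, then
$$(R+5)^{-N}\le(1-1/e)^J\,7^{Nt}.$$
Hence $J\le N(5t+3\ln(R+5))$. □

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Under Assumption 2, Algorithm 1 is deterministic and returns an $\epsilon$-stationary point $\bar x$ with its multiplier $y$. It makes at most $T=1600L\Delta\epsilon^{-2}$ primal updates. It uses at most $(n+1)(T+1)$ values of $f$ and*

$$\mathcal O\big(n^2(L\Delta\epsilon^{-2}+\ln\Gamma)\big)$$

*values of $h$.*

*(b) Without Assumption 2, fix any $\tau>0$ and $\kappa\in(0,1)$. With probability at least $1-\kappa$, the algorithm returns an $(\epsilon,\tau)$-stationary point within the same bounds.*

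*In both cases the output also satisfies $\sum_iy_i|h_i(\bar x)|\le\epsilon$.*

The proof, given in Appendix B, has three parts.

1. **Localization:** When (5) fails, $\bar x$ lies within $6\rho$ of $x^t$ and has $V(\bar x)\le2s_t$.
2. **Stationarity and Complementary Slackness:** The final model supplies a multiplier with $\|y\|\le3\mu/s_t$.
3. **Query Complexity:** Lemma 1 counts the cuts in the loop, and each call to CG adds $\mathcal O(n\ln\Theta)$ more.

Theorem 1 also covers affine equalities written as pairs of inequalities, for which Slater's condition always fails.

## 4. LOWER BOUNDS

Consider Borel measurable randomized algorithms with a fixed query budget. A query may be any point of $\mathbb R^n$ and returns both $f$ and $h$. The algorithm must succeed with probability at least $2/3$ on every instance of the class. Call an instance *normalized* if Assumption 1 holds with $m=1$, $D\le2$, $L_f\le1$ and $\|\nabla f\|\le1$ on $\mathcal X$.

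**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for $\epsilon\le c$ and $n\ge C\ln^2(1/\epsilon)$.*

*(a) On normalized instances with an $n$-Lipschitz constraint, finding an $(\epsilon,\epsilon^2)$-stationary point requires at least*

$$\frac{c\,n^2\epsilon^{-2}}{\ln^2(n/\epsilon)}$$

*queries.*

*(b) Suppose also that $n\le e^{1/(40\epsilon)}$. Consider normalized instances with $L_h\le1$ and with $h$ being $2$-Lipschitz within distance one of $\mathcal X$. Finding an $\epsilon$-stationary point requires at least $c\big(n^2+\epsilon^{-2}/\ln(1/\epsilon)\big)$ queries. On some of these instances, every admissible multiplier is at least $\frac\epsilon2e^{1/(8\epsilon)}$.*

On the class in (a), Theorem 1 gives $\mathcal O(n^2(\epsilon^{-2}+\ln n))$, so the bounds agree up to logarithms. On the class in (b), it gives $\mathcal O(n^2\epsilon^{-2})$. Taking $n$ at the two ends of its range shows that any bound $\mathcal O(n^a\epsilon^{-b})$ for that class has $a\ge2$ and $b\ge2$.

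The proof is in Appendix C. It places order $\epsilon^{-2}$ independent convex problems in one constraint, all on the same variables, and builds an objective that forces each of them to be solved. The convex problems are the Gaussian maxima of Zhang et al. [9], and Lemma 5 adapts their posterior-mean method. Hidden directions and multiscale hidden paths appear in [7] and [8], respectively.

## 5. CONCLUSION

For convex black-box constraints, the rate $\mathcal O(\epsilon^{-2})$ needs no constraint qualification. For general convex constraints, the query complexity is $n^2\epsilon^{-2}$ up to logarithms once $n\ge C\ln^2(1/\epsilon)$.

These results count exact queries, and we make no claim about running time. ZO-LPCM computes centroids, takes its cuts sequentially, and uses very small difference steps. When the multipliers are moderate, gradient methods such as [4] with finite differences may need fewer queries. For smooth constraints we have shown that each exponent is optimal, but not that their product is necessary.

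## A. PROOF OF THE CUT AND SUBROUTINE BOUNDS

**Construction of a cut.** Query $h(x)$. Set $w=h(x)_+/V(x)$, or $w=0$ if $V(x)=0$. The function $\psi=\langle w,h\rangle$ is convex, satisfies $\psi\le V$, and equals $V$ at $x$.

Put $\eta'=\eta/(1+D)$. It suffices to find $\hat g$ within $\eta'$ of some $g\in\partial_{\eta'}\psi(x)$ with $\|g\|\le\Gamma$. Indeed, (3) then holds with

$$A(u)=V(x)-\eta+\langle\hat g,u-x\rangle,\qquad\tilde A(u)=V(x)-\eta'+\langle g,u-x\rangle.$$

Let $r'=\eta'/(2\Gamma\sqrt n)$. Under Assumption 2, take $g=\nabla\psi(x)$. Forward differences with step $r'$ have error at most $\sqrt nL_hr'/2\le\eta'$.

Otherwise, following [17], draw $x'$ uniformly from $x+[-r',r']^n$. Let $\hat g$ be the vector of forward differences at $x'$ with step $r\le r'$. Almost surely $g=\nabla\psi(x')$ exists. It lies in $\partial_{\eta'}\psi(x)$ because $2\Gamma\|x-x'\|\le\eta'$. By convexity,

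$$0\le\hat g_i-g_i\le\partial_i\psi(x'+re_i)-\partial_i\psi(x').$$

Integrating over $x_i'$ and using $|\partial_i\psi|\le\Gamma$ bounds the mean of the right side by $\Gamma r/r'$. By Markov's inequality,

$$\Pr(\|\hat g-g\|>\eta')\le\frac{n\Gamma r}{r'\eta'}.$$

For the $j$th cut of the run, choose $r$ so that this is at most $\kappa2^{-j}$. All cuts are then valid with probability at least $1-\kappa$, and each uses at most $n+2$ queries.

**The subroutine CG.** Set $\theta=\min\{1/2,\omega/(2KD)\}$ and $\mathcal X_1=\mathcal X$. At the centroid $c_j$ of $\mathcal X_j$, take a cut with $\eta=\min\{1,\omega/(2\lambda)\}$. Put

$$M_j=\varphi+\lambda(A_j-a)_+,\qquad\mathcal X_{j+1}=\{u\in\mathcal X_j:M_j(u)<M_j(c_j)\}.$$

Stop when $\operatorname{vol}\mathcal X_{j+1}<\theta^n\operatorname{vol}\mathcal X$. Return $M=\max_jM_j$ and the centroid $\tilde x$ with the least value of $F$. By Grünbaum's theorem, this takes at most $1+3n\ln(1/\theta)$ cuts.

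Both $F$ and $M$ are $K$-Lipschitz on $\mathcal X$. Let $\bar x$ minimize $M$ there. The set $\bar x+\theta(\mathcal X-\bar x)$ has volume at least $\theta^n\operatorname{vol}\mathcal X$, so one of its points $u$ was removed at some step $j$. Therefore

$$F(c_j)-\omega/2\le M_j(c_j)\le M_j(u)\le M(u)\le M(\bar x)+\omega/2,$$

which proves (4). □

## B. PROOF OF THEOREM 1

Assume all cuts are valid, and let $t$ be the final index. Let $F$ and $M$ be the functions in Step 3.

**Localization.** The model $M$ is $2L$-strongly convex. By (4), $L\|\tilde x-\bar x\|^2\le M(\tilde x)-M(\bar x)\le\omega$. Hence

$$F(\bar x)-M(\bar x)\le\omega+K\sqrt{\omega/L}\le\tau_0. \tag{7}$$

Since $M(\bar x)\le M(x^t)\le F(x^t)=0$, we get $F(\bar x)\le\delta$.

The test (5) has failed, $E\subseteq P$ is convex, and $z^t\in E$. Shrinking any $z\in E$ toward $z^t$ therefore gives

$$\ell_t(z)\ge-5\delta\max\{1,\|z-z^t\|_t\}.$$

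Put $r=\|\bar x-x^t\|/\rho$ and $q=(V(\bar x)-s_t)_+/s_t$. Apply this inequality to $z=(\bar x,(1+q)s_t)\in E$. Since $5\delta/\sigma=5\mu\sigma\le\mu$,

$$\langle g^t,\bar x-x^t\rangle\ge-5\delta(1+r)-2\mu q.$$

It follows that

$$\delta\ge F(\bar x)=\langle g^t,\bar x-x^t\rangle+\delta r^2+3\mu q\ge\delta(r^2-5r-5)+\mu q.$$

Thus $r\le6$ and $q\le13\sigma^2\le1$, so

$$\|\bar x-x^t\|\le6\rho,\qquad V(\bar x)\le2s_t\le\epsilon. \tag{8}$$

**The multiplier.** Let $\bar A=\max_jA_j(\bar x)$. Optimality of $\bar x$ gives $\alpha_j\ge0$ with $\alpha:=\sum_j\alpha_j\le\lambda$ and

$$0\in g^t+2L(\bar x-x^t)+\sum_j\alpha_j\nabla A_j+N_{\mathcal X}(\bar x). \tag{9}$$

Here $\alpha_j>0$ only if $A_j(\bar x)=\bar A\ge s_t$. Set $y=\sum_j\alpha_jw_j$ and $\zeta=\sum_j\alpha_j\nabla\tilde A_j$. By (3), for all $u\in\mathbb R^n$,

$$\langle y,h(u)\rangle\ge\sum_j\alpha_j\tilde A_j(u)\ge\alpha\bar A+\langle\zeta,u-\bar x\rangle. \tag{10}$$

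We also have $\langle y,h(\bar x)\rangle\le\alpha V(\bar x)$. If $\alpha>0$, then $V(\bar x)\ge\bar A\ge s_t$, and (7) gives

$$\alpha(V(\bar x)-\bar A)\le F(\bar x)-M(\bar x)\le\tau.$$

Hence $\zeta\in\partial_\tau\langle y,h\rangle(\bar x)$. This is trivial if $\alpha=0$.

**Complementary slackness.** Taking $u=\bar x$ in (10) gives $\langle y,h(\bar x)\rangle\ge0$. With $\|y\|\le\lambda$ and (8),

$$\sum_iy_i|h_i(\bar x)|\le2\langle y,h(\bar x)_+\rangle\le2\cdot\frac{3\mu}{s_t}\cdot2s_t=\epsilon.$$

**Stationarity.** The cuts in Step 3 have $\lambda\eta\le\omega/2\le\delta\le\epsilon/1600$. By (3), (8) and (9),

$$\operatorname{dist}\big(0,\nabla f(\bar x)+\zeta+N_{\mathcal X}(\bar x)\big)\le\big(6+\tfrac12+12\big)L\rho+\lambda\eta\le\epsilon/2.$$

This proves $(\epsilon,\tau)$-stationarity.

Under Assumption 2, the gradient of $\psi=\langle y,h\rangle$ is $\lambda\Gamma$-Lipschitz. Compare its quadratic upper bound with the $\tau$-subgradient inequality at $u=\bar x+(\zeta-\nabla\psi(\bar x))/(\lambda\Gamma)$. This gives

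$$\|\zeta-\nabla\psi(\bar x)\|^2\le2\lambda\Gamma\tau\le\epsilon^2/4,$$

because $\lambda\le\epsilon/(4s_0)$ and $\tau=\epsilon s_0/(2\Gamma)$. Hence $\bar x$ is $\epsilon$-stationary.

**Query complexity.** Lemma 1 gives $t\le\Delta/\delta=T$, and each $g^t$ costs $n+1$ values of $f$. In both calls to CG, $KD/\omega\le\Theta^{\mathcal O(1)}$. The whole run therefore takes $\mathcal O(n(T+\ln\Theta))$ cuts. Each cut costs at most $n+2$ values of $h$, and each primal update costs one. Equation (6) completes the proof. □

## C. PROOF OF THEOREM 2

Notation introduced in this appendix is local to it. We take $c$ sufficiently small and $C$ sufficiently large.

### C.1. The hard instance

Let $\Lambda=\ln(n/\epsilon)$. Let $T=2^H\le\epsilon^{-2}$, with $H\ge1$ chosen below. Put

$$d_0=\lceil48\Lambda\rceil,\qquad d=n-(2H+1)d_0,\qquad k=\lfloor d/(1000\Lambda)\rfloor.$$

The hypothesis on $n$ gives $d\ge n/2$ and makes $d/\Lambda$ larger than any prescribed constant.

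Fix a set $\mathcal K$ of at least $e^{d_0/8}\ge(n/\epsilon)^6$ unit vectors in $\mathbb R^{d_0}$ with pairwise inner products at most $1/2$. Greedy selection among normalized sign vectors gives such a set, by Hoeffding's inequality. Distinct elements are at distance at least one. Fix distinct $c_1,\dots,c_T\in\mathcal K$.

The variable $x$ has $H+1$ blocks. Block $0$ is $(u_0,v)\in\mathbb R^{d_0}\times\mathbb R^d$. Block $\ell\ge1$ consists of $u_{\ell,0},u_{\ell,1}\in\mathbb R^{d_0}$. With $r_\ell=2^{\ell/2}$, define

$$X=\{x:\|u_0\|\le1,\ \|v\|\le2,\ \|u_{\ell,i}\|\le r_\ell\text{ for all }\ell,i\}.$$

**The constraint.** Draw independent $b_{ji}\sim\mathcal N(0,I_d)$ for $j\le T$ and $i\le k$. Set

$$v_j=\frac1{\sqrt{kd}}\sum_ib_{ji},\qquad h(x)=\max_{j,i}\Big(\langle c_j,u_0\rangle-\tfrac34-\sqrt{k/d}\,\langle b_{ji},v\rangle\Big)_+.$$

Call the $k$ affine pieces with index $j$ *group $j$*. Averaging them gives

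$$h(x)\ge\langle c_j,u_0\rangle-\tfrac34-\langle v_j,v\rangle. \tag{11}$$

Let $\mathcal G$ be the event that, for all $i$ and all $j\ne j'$,

$$\|v_j\|\le2,\quad\|b_{ji}\|^2\le4d,\quad\sqrt{k/d}\,\langle b_{ji},v_j\rangle\ge\tfrac14,\quad\sqrt{k/d}\,\langle b_{j'i},v_j\rangle\ge-\tfrac14.$$

We claim $\Pr(\mathcal G)\ge9/10$. Each bound $\|v_j\|\le2$ or $d/2\le\|b_{ji}\|^2\le4d$ fails with probability $e^{-\Omega(d)}$. Condition on one vector $b$ with $\|b\|^2\le4d$. Its inner product with a sum of at most $k$ other vectors, divided by $d$, is a centered Gaussian of variance at most $4k/d$. It is below $-1/4$ with probability at most $e^{-d/(128k)}\le e^{-7\Lambda}$. A union bound over the $T^2k\le e^{4\Lambda}$ relevant products and the norm bounds proves the claim.

On $\mathcal G$, the function $h$ is $n$-Lipschitz and vanishes when $(u_0,v)=(c_j,v_j)$. Averaging the third condition over $i$ gives $\|v_j\|^2\ge1/4$.

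**The objective.** Fix smooth nonincreasing functions $\chi,\beta,\gamma:\mathbb R\to[0,1]$, constant on $(-\infty,1/16]$, such that:

- $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1/3,\infty)$;
- $\beta'\le-1/4$ on $[1/4,1/3]$ and $\beta=0$ on $[1/2,\infty)$;
- $\gamma'\le-1/4$ on $[1/8,2]$ and $\gamma=0$ on $[3,\infty)$.

Take a complete binary tree with leaves $1,\dots,T$. Each node $\nu$ receives a function $F_\nu$ and a completion signal $\xi_\nu\in[0,1]$. For a leaf, set

$$F_j=-\gamma(\|u_0-c_j\|),\qquad\xi_j=\chi(\|v\|/8)\big(1-\chi(6\langle v_j,v\rangle)\big).$$

Each non-root node $\omega$ receives an independent uniform *key* $a_\omega\in\mathcal K$. For a node $\nu$ of height $\ell\ge1$ with children $\nu0,\nu1$, put $t_{\nu i}=\|u_{\ell,i}/r_\ell-a_{\nu i}\|$. Write $\chi_{\nu i},\beta_{\nu i},\gamma_{\nu i}$ for the three functions evaluated at $t_{\nu i}$. Let $B_0=1$ and $B_\ell=2B_{\ell-1}+3r_\ell$, so that $B_\ell\le9r_\ell^2$. Define

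$$\begin{aligned}G_{\nu i}&=F_{\nu i}-r_\ell\,\xi_{\nu i}\gamma_{\nu i}-i(B_{\ell-1}+r_\ell),\qquad i=0,1,\\F_\nu&=(1-\chi_{\nu0})G_{\nu0}+\chi_{\nu0}G_{\nu1}-r_\ell\beta_{\nu0},\qquad\xi_\nu=\chi_{\nu0}\chi_{\nu1}.\end{aligned}$$

Induction gives $-B_\ell\le F_\nu\le0$ and $G_{\nu1}\le G_{\nu0}$ everywhere. Write $F,\xi$ for the functions at the root.

**Lemma 2** (Smoothness). *There is an absolute constant $C_1\ge1$ such that, on $\mathcal G$, we have $\|\nabla^2F\|\le C_1$, $\|\nabla F\|\le C_1\sqrt T$ and $\operatorname{diam}X\le C_1\sqrt T$.*

*Proof.* Let $\nabla_a$ denote differentiation in block $a$. We show that, at every node,

$$\|\nabla_aF_\nu\|=\mathcal O(r_a),\qquad\|\nabla^2_{ab}F_\nu\|=\mathcal O(r_a/r_b)\quad(a\le b). \tag{12}$$

At a leaf, $F_j$ and $\xi_j$ have bounded first and second derivatives. At height $\ell\ge1$, the functions $\chi_{\nu i},\beta_{\nu i},\gamma_{\nu i},\xi_\nu$ depend only on block $\ell$. Their first and second derivatives are $\mathcal O(r_\ell^{-1})$ and $\mathcal O(r_\ell^{-2})$.

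A derivative of $F_\nu$ involving only blocks below $\ell$ is a convex combination of the same derivatives of $G_{\nu0}$ and $G_{\nu1}$. These equal the derivatives of $F_{\nu0}$ and $F_{\nu1}$, except for an $\mathcal O(1)$ term when only block $\ell-1$ is involved. So a bound with highest block $b$ can grow only once after height $b$, by $\mathcal O(1)$, and only if no other block is involved.

It remains to treat derivatives involving block $\ell$ at height $\ell$. Directly,

$$\|\nabla_\ell F_\nu\|=\mathcal O(B_\ell/r_\ell+1)=\mathcal O(r_\ell),\qquad\|\nabla^2_{\ell\ell}F_\nu\|=\mathcal O(B_\ell/r_\ell^2+1)=\mathcal O(1).$$

This proves all gradient and diagonal bounds in (12). For $a<\ell$, the mixed derivative is $\nabla_a(G_{\nu1}-G_{\nu0})(\nabla_\ell\chi_{\nu0})^\top$, plus an $\mathcal O(1)$ term if $a=\ell-1$. By the gradient bounds, its norm is $\mathcal O(r_a/r_\ell)$.

The lemma follows from $\sum_b2^{-|a-b|/2}=\mathcal O(1)$ and $\sum_ar_a^2\le2T$. □

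**Lemma 3** (Descent Direction). *On $\mathcal G$, let $x\in X$ satisfy $h(x)\le1/16$ and $\xi_\nu(x)<1$. There is a vector $p$, supported on blocks up to the height of $\nu$, with $x+p\in X$ and*

$$h(x+p)\le h(x),\quad\|p\|\ge\tfrac18,\quad\langle\nabla F_\nu(x),p\rangle\le-\tfrac{\|p\|}{160},\quad\langle\nabla\xi_\nu(x),p\rangle\ge0.$$

*Proof.* We use induction on the height. At leaf $j$, the condition $\xi_j<1$ gives $\langle v_j,v\rangle<1/16$. By (11), $\langle c_j,u_0\rangle\le7/8$, so $t:=\|u_0-c_j\|\in[1/8,2]$. Let $p$ move $(u_0,v)$ to $(c_j,v_j)$. Then $h(x+p)=0$, $1/8\le\|p\|\le5$, and $\langle\nabla F_j,p\rangle=t\gamma'(t)\le-1/32$. Along this segment $\langle v_j,v\rangle$ increases and $\|v\|\le2$, so $\xi_j$ does not decrease.

At height $\ell\ge1$, let $p_i$ move $u_{\ell,i}$ to $r_\ell a_{\nu i}$, so $\|p_i\|=r_\ell t_{\nu i}$. This move leaves $h$ unchanged and does not decrease $\chi_{\nu i},\beta_{\nu i},\gamma_{\nu i}$ or $\xi_\nu$. Since $G_{\nu1}\le G_{\nu0}$, the function $F_\nu$ is nonincreasing in each of $\chi_{\nu i},\beta_{\nu i},\gamma_{\nu i}$.

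If $t_{\nu0}\in[1/4,1/3]$, the $\beta$-term gives $\langle\nabla F_\nu,p_0\rangle\le-\|p_0\|/4$, and we take $p=p_0$.

Otherwise $\chi_{\nu0}$ equals a constant $i\in\{0,1\}$ near $x$, and there $F_\nu=G_{\nu i}-r_\ell\beta_{\nu0}$. Moreover $t_{\nu i}\in(1/4,2]$; for $i=1$ this uses $\xi_\nu<1$. Two cases remain.

- If $\xi_{\nu i}(x)=1$, the $\gamma$-term gives $\langle\nabla F_\nu,p_i\rangle\le-\|p_i\|/4$. Take $p=p_i$.
- If $\xi_{\nu i}(x)<1$, take the vector $p$ of the child $\nu i$. It leaves block $\ell$ fixed, so $\langle\nabla\xi_\nu,p\rangle=0$. Also $\langle\nabla F_\nu,p\rangle=\langle\nabla F_{\nu i},p\rangle-r_\ell\gamma_{\nu i}\langle\nabla\xi_{\nu i},p\rangle\le-\|p\|/160$. □

**Scaling.** Put $\varrho=400C_1\epsilon$. Choose the largest $T=2^H$ with $C_1\varrho\sqrt T\le1$, so $T$ has order $\epsilon^{-2}$. The instance has domain $\varrho X$, objective $(\varrho^2/C_1)F(\cdot/\varrho)$ and constraint $\varrho h(\cdot/\varrho)$. On $\mathcal G$ it belongs to the class in (a).

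Suppose $\varrho x$ is $(\epsilon,\epsilon^2)$-stationary and $\xi(x)<1$. Then $h(x)\le\epsilon/\varrho\le1/16$, so Lemma 3 supplies $p$. Take the inner product of the stationarity residual with $\varrho p$. The normal vector contributes at most $0$, and $\zeta$ contributes at most $\epsilon^2$. Hence

$$-\epsilon\varrho\|p\|\le-\tfrac52\epsilon\varrho\|p\|+\epsilon^2,$$

which contradicts $\varrho\|p\|\ge50\epsilon$. Thus, on $\mathcal G$, every successful output has $\xi(x)=1$. We use unscaled coordinates from now on.

### C.2. Information obtained from queries

Fix the algorithm's seed, and count its output as a last query. Let the total number of queries be $Q\le n^2\epsilon^{-2}$. Define weights by $\pi_{\rm root}=1$, $\pi_{\nu0}=\pi_\nu(1-\chi_{\nu0})$ and $\pi_{\nu1}=\pi_\nu\chi_{\nu0}$.

**Lemma 4** (Every Leaf Is Visited). *With probability at least $9/10$, all keys are distinct and the following holds. If some query has $\xi>0$, then every leaf $j$ has a query with $\pi_j\xi_j>0$.*

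*Proof.* For a non-root node $\omega$, consider the run in which $\chi_\omega,\beta_\omega,\gamma_\omega$ are replaced by zero. Its queries are independent of $a_\omega$, so each has $t_\omega<1/2$ with probability at most $1/|\mathcal K|$. Outside an event of probability $2T(Q+T)/|\mathcal K|\le1/10$, this happens for no $\omega$ and no query, and the keys are distinct.

The function $F$ depends on $\gamma_\omega$ only through $\pi_\omega\xi_\omega\gamma_\omega$. Suppose $\pi_\omega\xi_\omega=0$ at every real query. By induction over the queries, the real run then equals the modified run, so $\chi_\omega=0$ throughout. Thus a query with $\chi_\omega>0$ implies a query with $\pi_\omega\xi_\omega>0$. Since $\xi_\nu=\chi_{\nu0}\chi_{\nu1}$, induction from the root finishes the proof. □

The next lemma charges a group only for the queries at which it determines the value of $h$.

**Lemma 5** (Cost of One Group). *Let $b_1,\dots,b_k$ be independent $\mathcal N(0,I_d)$ vectors, and let $\bar v=\sum_ib_i/\sqrt{kd}$. A deterministic procedure adaptively chooses $v^t\in\mathbb R^d$ and $\theta_t\in\mathbb R$. If $\min_i\langle b_i,v^t\rangle\ge\theta_t$, it receives the label $0$. Otherwise it scores a hit, and receives the minimum value and, as label, the least minimizing index. It stops after $Q$ rounds or $q\ge1$ hits. Then*

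$$\mathbb E\max\Big\{0,\max_{t:\|v^t\|\le3}\langle\bar v,v^t\rangle\Big\}\le6\sqrt{\frac{q\ln(3Qk)}{kd}}+3\sqrt{\frac{2\ln(Q+1)}d}. \tag{13}$$

*Proof.* There are at most $(Qk+1)^q$ complete label sequences. For each fixed sequence $w$, run the procedure as if its labels were $w$, returning $\langle b_{w_t},v^t\rangle$ whenever $w_t\ne0$. This experiment makes at most $q$ adaptive linear measurements of $b=(b_1,\dots,b_k)$. Let $\mathcal F_w$ be their $\sigma$-field, and let $P_w$ be the orthogonal projector onto the span of the measured directions.

Orthogonalizing the measurements one at a time gives two facts. First, given $\mathcal F_w$, the $b_i$ are independent standard Gaussians on the affine subspaces consistent with their measurements. Second, $\|P_wb\|^2$ is stochastically dominated by a chi-square variable with $q$ degrees of freedom.

Given $\mathcal F_w$, the event that the true labels equal $w$ imposes separate linear inequalities on each $b_i$. On that event the two experiments coincide. Therefore, given the true transcript $\mathcal T$, the $b_i$ are independent, and each is a standard Gaussian on an affine subspace conditioned on a convex set.

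Let $m=\mathbb E[b\mid\mathcal T]$. On the event that the labels equal $w$, write $m=m^w$, where $m^w$ is $\mathcal F_w$-measurable. With $m^\perp=(I-P_w)m^w$,

$$Y_w:=2\langle m^w,b\rangle-\|m^w\|^2\le\|P_wb\|^2+2\langle m^\perp,b\rangle-\|m^\perp\|^2.$$

Given $\mathcal F_w$, the variable $\langle m^\perp,b\rangle$ is $\mathcal N(0,\|m^\perp\|^2)$. Hence $\mathbb Ee^{Y_w/4}\le\mathbb Ee^{\|P_wb\|^2/4}\le2^{q/2}$. By Jensen's inequality,

$$\mathbb E\|m\|^2=\mathbb E\big[2\langle m,b\rangle-\|m\|^2\big]\le\mathbb E\max_wY_w\le4\ln\big((Qk+1)^q2^{q/2}\big)\le4q\ln(3Qk).$$

Conditional independence gives $\mathbb E\langle m_i,m_{i'}\rangle=\mathbb E\langle b_i,b_{i'}\rangle=0$ for $i\ne i'$. Thus

$$\mathbb E\big\|\mathbb E[\bar v\mid\mathcal T]\big\|^2\le\frac{4q\ln(3Qk)}{kd},$$

which accounts for the first term of (13).

By the Brascamp–Lieb inequality [18], a Gaussian with identity covariance, conditioned on a convex set, has covariance at most $I$. Applying this to all exponential tilts gives $\mathbb E[e^{\langle a,b_i-m_i\rangle}\mid\mathcal T]\le e^{\|a\|^2/2}$. The vectors $v^t$ are determined by $\mathcal T$. So, for $\|v^t\|\le3$, the variable $\langle\bar v-\mathbb E[\bar v\mid\mathcal T],v^t\rangle$ is conditionally sub-Gaussian with variance parameter $9/d$. The maximum of zero and at most $Q$ such variables has mean at most the second term of (13). □

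### C.3. Proof of part (a)

Set $q=\lceil c_2kd/\Lambda\rceil$ and $Q=qT/2$, where $c_2>0$ is a small absolute constant. Then $Q\le n^2\epsilon^{-2}$ and $\ln(3Qk)\le4\Lambda$. For small $c_2$ and large $C$, the right side of (13) is at most $1/480$.

Say that a query *hits* group $j$ if one of its pieces strictly exceeds zero and all pieces of the other groups. Each query hits at most one group. Call $j$ *cheap* if it is hit fewer than $q$ times and some query has $\xi_j>0$.

Fix $j$, condition on the keys and all other groups, and replace $\xi_j$ by zero. The objective is then independent of group $j$. The constraint values can be computed from the answers in Lemma 5, with thresholds determined by the other groups. This modified run has the same query points as the real run, up to and including the first query with $\xi_j>0$. That query has $\|v\|\le3$ and $\langle v_j,v\rangle>1/24$. If $j$ is cheap, it occurs before the procedure of Lemma 5 has stopped. Markov's inequality gives

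$$\Pr(j\text{ is cheap})\le24/480=1/20.$$

At most $Q/q=T/2$ groups are hit $q$ or more times. If every leaf has a query with $\xi_j>0$, at least $T/2$ leaves are therefore cheap. By Markov's inequality, this has probability at most $1/10$. Together with Lemma 4,

$$\Pr(\mathcal G\text{ and success})\le1/5.$$

This holds for every seed. A valid algorithm would make the probability at least $\frac9{10}\cdot\frac23$. Hence $Q-1$ queries do not suffice, and $Q=\Omega(n^2\epsilon^{-2}/\Lambda^2)$. □

### C.4. Proof of part (b)

**Dependence on $\epsilon$.** Use the same tree with $h\equiv0$, and with $F_j\equiv0$ and $\xi_j\equiv1$ at the leaves. Lemmas 2–4 still hold, since the leaf case of Lemma 3 is now vacuous.

When the keys are distinct, a query has $\chi_{\nu0}>0$ for at most one node of each height. At most one node per height therefore passes positive weight to both children, so at most $H+1$ leaves have positive weight. By Lemma 4, success with probability $2/3$ requires

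$$Q\ge T/(H+1)=\Omega\big(\epsilon^{-2}/\ln(1/\epsilon)\big).$$

**Dependence on $n$.** We use [11, Theorem 2.1]. Consider convex functions $g$ on $\mathbb R^d$ with a $1$-Lipschitz gradient and a minimizer in the unit ball $\mathbb B$. For $0<\alpha\le1/32$, any randomized algorithm that finds an $\alpha$-minimizer of every such $g$ with probability $2/3$ needs at least $d\min\{d,\alpha^{-1/2}\}/4096$ exact values.

Given such a function with $d=n-1$, put $\varrho=e^{-1/(16\epsilon)}$ and $\mathcal X=\varrho\mathbb B\times[0,1]$. Define $f(w,t)=-t$ and

$$h(w,t)=\psi(t)+\varrho^2\big(g(w/\varrho)-g(0)-1\big),\qquad\psi(t)=16\epsilon^2\ln\big(1+e^{(t-1/2)/(4\epsilon)}\big).$$

We have $0\le\psi'\le4\epsilon$, $0\le\psi''\le1/4$ and $\psi(0)\le\varrho^2$. So $(0,0)$ is feasible, and the instance belongs to the class in (b). Also

$$\psi\ge4\epsilon\psi',\qquad\psi(1)\ge2\epsilon,\qquad h(w,t)\ge\psi(t)-2\varrho^2.$$

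Let $(w,t)$ be $\epsilon$-stationary with multiplier $y$. Approximate feasibility forces $t<1$. Stationarity in $t$ then gives $y\psi'(t)\ge1-\epsilon\ge1/2$, so $y\psi(t)\ge2\epsilon$. Complementary slackness yields

$$\epsilon\ge yh(w,t)\ge2\epsilon-2\varrho^2y,\qquad\text{so}\qquad y\ge\frac{\epsilon}{2\varrho^2}=\frac\epsilon2e^{1/(8\epsilon)}.$$

Stationarity in $w$ now gives

$$\operatorname{dist}\big(0,\nabla g(w/\varrho)+N_{\mathbb B}(w/\varrho)\big)\le\frac{\epsilon}{y\varrho}\le2\varrho.$$

By convexity, $w/\varrho$ is a $4\varrho$-minimizer of $g$. After one query for $g(0)$, each query to the instance is simulated by one value of $g$. Since $(4\varrho)^{-1/2}\ge e^{1/(40\epsilon)}\ge n$ for small $\epsilon$, at least $(n-1)^2/4096-1$ queries are needed. The larger of the two lower bounds is at least half their sum, which proves (b). □
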